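# A Multivariate Glivenko-Cantelli Theorem for Affine Equivariant Depth-Based Trimming

Claude

*Autonomous unpublished manuscript*

## Abstract

In one dimension, trimming a fixed proportion of a sample selects nearly the same part of the population as the population rule does, uniformly over all continuous distributions. We ask whether any affine invariant depth has this property in dimension $d\ge2$. The halfspace, projection and Mahalanobis depths do not: no estimator recovers their central regions of given probability, or their trimmed means, uniformly over all densities. We construct an affine invariant depth with ellipsoidal regions that does. For each fixed $d$, the probability of the symmetric difference between its sample and population regions tends to zero at a polynomial rate, uniformly over all densities and all trimming proportions. The exponent obtained is very small and depends on $d$. The trimmed means converge uniformly over densities with finite variance, in standardized units, and the trimmed scatter matrices over densities on a fixed ball. For any prescribed $\beta<1/2$, the depth can be chosen so that both have breakdown point above $\beta$ at large samples in general position when half of the data is trimmed.

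## Keywords

Central Region, Multivariate Trimmed Mean, Trimmed Scatter Matrix, Uniform Consistency, Affine Equivariance, Breakdown Point

## 1. Introduction and Preliminaries

A depth function $D_F(x)$ orders the points of $\mathbb R^d$ from the center of a distribution $F$ outward [1]. For $0<p<1$, the central region $C_F(p)$ is the smallest set $\{D_F\ge\alpha\}$ with probability at least $p$. Wang [2] observed that the level $\alpha$ means different things at different distributions, and therefore indexed trimming by $p$. With constant weights, the trimmed mean $\mu_F(p)$ and the trimmed scatter matrix $\Sigma_F(p)$ are the mean and covariance of $F$ conditioned on $C_F(p)$. The sample versions $C_n(p)$, $\mu_n(p)$ and $\Sigma_n(p)$ use the empirical distribution $F_n$.

The aim is a method that can be used without knowing $F$, as univariate trimming can. For interquantile intervals on the line and every continuous $F$,
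$$\sup_p F\big(C_n(p)\,\triangle\, C_F(p)\big)\le 2\sup_x|F_n(x)-F(x)|,$$
and the right side is of order $n^{-1/2}$ whatever $F$ is [3]. This leads to a basic question. *For $d\ge2$, is there an affine invariant depth for which the left side tends to zero uniformly over all densities?*

The existing theory does not answer it. The *values* of the halfspace depth converge uniformly over all distributions [4] [5]. This does not control the ordering, since most of the population may have almost the same depth. Convergence of regions has been established for a fixed distribution or under regularity conditions [6]-[9]. The same is true of the Glivenko-Cantelli theorem for transport-based ranks [10] and of the limit theory in [2]. We know of no earlier center-outward ordering in dimension two or more, even one invariant only under rigid motions, that has been shown to have the uniform property.

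Invariance is the source of the difficulty. If $F$ is uniform on a thin spherical shell, every convex equivariant central region is a concentric ball whose boundary runs inside the shell. An error of order $n^{-1/2}$ in the center then changes the trimmed part completely, provided the shell is thin enough. A successful rule must lock onto the shell. It must do the same for needles, sheets and tiny clusters on any number of scales, and remain stable in all intermediate cases.

We show that such a rule exists. The proof has two main ingredients.

The first is a distribution-free inequality that recovers the sign pattern of a linear function from a single bounded mean vector (Lemma 4). It is in the spirit of Chow's theorem [11] and its quantitative versions on the discrete cube [12]. Here it holds for arbitrary distributions because the data vectors are supplemented, recursively, by random vectors in their linear spans.

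The second is a choice of coordinates in which the relevant signs are stable, even though the coordinates themselves need not be (Lemmas 5 and 6). We minimize a criterion of the kind used by Tyler [13] and by Kempf and Ness [14]. Its analysis extends an idea of Hamilton and Moitra [15] from vectors to tensors, with the help of a sign-preserving rounding as in Frank and Tardos [16].

Section 2 defines the depth, and Section 3 gives the uniform convergence theorem. Section 4 shows that three classical depths fail. Section 5 treats breakdown points. All proofs are in the **Appendix**.

Throughout, $d\ge2$, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor. We put $\hat y=y/\|y\|$, $\hat 0=0$ and $\operatorname{sgn}0=0$. The class $\mathcal F$ consists of the distributions that give probability zero to the zero set of every nonzero polynomial of degree at most two. It contains every distribution with a density. Some such condition is necessary, since the uniform distribution on a sphere has no rotation invariant set of probability $1/2$. We fix $\beta\in(0,1/2)$. The letters $K$ and $c$ denote positive constants that depend only on $d$ and $\beta$ and may change from line to line.

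## 2. Definitions and Basic Properties

Let $\mathbb S$ be the space of symmetric matrices of order $d+1$, with inner product $\langle y,h\rangle=\operatorname{tr}(yh)$ and dimension $m=(d+1)(d+2)/2$. Put $z(x)=(1,x')'$. A *frame* is a matrix $g$ of order $d+1$ with $|\det g|=1$. The depth of a distribution $G$ is built in three steps.

**Step 1: Random contrasts.** Given $y_1,\dots,y_k$ and $\xi_1,\dots,\xi_{k-1}$ in $\mathbb S$, define $y=[y_1,\dots,y_k;\xi_1,\dots,\xi_{k-1}]$ by
$$\langle \xi_0,y\rangle=\det\big(\langle \xi_{j-1},y_i\rangle\big)_{i,j=1}^k\qquad\text{for all }\xi_0\in\mathbb S .$$
Then $y$ lies in the span of the $y_i$ and is orthogonal to $\xi_1,\dots,\xi_{k-1}$. It is zero if the $y_i$ are linearly dependent. Otherwise it is almost surely nonzero when the $\xi_j$ are independent standard normal elements of $\mathbb S$.

Let $b=3^{-m}$. Grow a random tree in which each node, independently, is a leaf with probability $1-b$ and has $k$ children with probability $b/(m-1)$, for $k=2,\dots,m$. The tree is almost surely finite because $mb<1$. Let $s$ be its number of leaves. Given a frame $g$, attach values to the nodes as follows.

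- A leaf receives $g\{z(X_1)z(X_1)'-z(X_2)z(X_2)'\}g'$, with fresh independent $X_1,X_2\sim G$.
- A node whose children have values $Y_1,\dots,Y_k$ receives $[Y_1,\dots,Y_k;\xi_1,\dots,\xi_{k-1}]$, with fresh independent standard normal $\xi_j$.

The value $Y=Y(g)$ at the root is the *random contrast*. The tree uses $s-1$ normal elements in all. Expanding the determinants gives
$$\langle\xi_0,Y(g)\rangle=\langle\tau(g),\xi_0\otimes\cdots\otimes\xi_{s-1}\rangle,\qquad \tau(g)=g^{\otimes 2s}\tau . \tag{1}$$
Here $\tau\in\mathbb S^{\otimes s}\subset(\mathbb R^{d+1})^{\otimes2s}$ is a signed sum of tensor products of the leaf values at $g=I$, in various orders. Each leaf occurs exactly once in each product.

**Step 2: The frame.** Put $\kappa=1/(4d+4)$. Fix an even integer $\ell\ge 2d+2$ such that
$$P\{\mathrm{Binomial}(\ell,\beta)>\ell/2-d-1\}<\kappa/2,$$
and put $n_0=\ell^2/\kappa$. Draw $X_1,\dots,X_\ell$ independently from $G$. Among the matrices $\sum_{i\in J}z(X_i)z(X_i)'$ with $|J|=\ell/2$, let $M$ have the smallest determinant, with ties broken by the lexicographic order of $J$. This is the minimum covariance determinant rule [17] applied to a subsample.

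Let $\mathcal G$ be the class of distributions $G$ for which $P(\det M=0)<\kappa$. For $G\in\mathcal G$, let $g_G$ minimize
$$\Psi_G(g)=\frac12E\log\frac{\operatorname{tr}(gMg')}{\operatorname{tr}M}+\frac1{16d}\,E\log\frac{\|\tau(g)\|}{\|\tau\|} \tag{2}$$
over all frames. The second integrand is taken to be zero when $\tau=0$.

**Step 3: The quadratic form.** Let $h_G$ be the unique minimizer over $\mathbb S$ of
$$\|h-I\|^2+E\,|\langle\hat Y(g_G),h\rangle|. \tag{3}$$
The second term is convex and 1-Lipschitz. Hence $\|h_G-I\|\le1/2$, and $h_G$ is positive definite. It follows that
$$a_G(x)=z(x)'g_G'h_Gg_G\,z(x)$$
is a positive multiple of $1+(x-\theta_G)'\Lambda_G^{-1}(x-\theta_G)$, for a unique vector $\theta_G$ and positive definite matrix $\Lambda_G$. We define the *contrast depth* by
$$D_G(x)=\{1+(x-\theta_G)'\Lambda_G^{-1}(x-\theta_G)\}^{-1}.$$
For $G\notin\mathcal G$ we use the halfspace depth, only to have a definition everywhere.

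**Remark.** At a leaf, $\langle Y,h\rangle$ is the difference between the values of a quadratic function at two observations. Thus (3) is related to the pairwise-difference criterion of rank regression [18]. Its corner at zero makes the contours lock onto a thin shell. The other nodes of the tree produce the same effect on all finer scales.

**Theorem 1.** *The contrast depth has the following properties.*

1) *For $G\in\mathcal G$, the frame $g_G$ exists and is unique up to an orthogonal factor on the left, which does not affect $a_G$. The class $\mathcal G$ contains $\mathcal F$ and the empirical distribution of any $n\ge n_0$ points in general position.*

2) *The functionals $\theta_G$ and $\Lambda_G$ are affine equivariant on $\mathcal G$. Hence the depth is affine invariant, and its central regions, trimmed means and trimmed scatter matrices are affine equivariant.*

3) *If $F$ has an elliptically symmetric density, then $\theta_F$ is its center and $\Lambda_F$ is proportional to its shape matrix.*

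4) *For each fixed $F\in\mathcal F$, both $\theta_{F_n}-\theta_F$ and $\Lambda_{F_n}-\Lambda_F$ are $O_p(n^{-1/2})$.*

## 3. Uniform Convergence

Let $\mathcal A$ be the class of subsets of $\mathbb R^d$ determined by the signs of at most $4^{\ell}$ polynomials of degree at most four. It is a Vapnik-Červonenkis (VC) class. Put
$$\|F-G\|_{\mathcal A}=\sup_{A\in\mathcal A}|F(A)-G(A)|,\qquad \gamma=\frac{1}{20(m+1)^2(2m)^{m-1}} .$$

**Theorem 2.** *The central regions of the contrast depth satisfy the following bounds, with $K$ depending only on $d$ and $\beta$.*

1) *For every $F\in\mathcal F$ and every distribution $G$,*
$$\sup_{0<p<1}F\big(C_G(p)\,\triangle\,C_F(p)\big)\le K\,\|F-G\|_{\mathcal A}^{\gamma}.$$

2) *For every $n$,*
$$\sup_{F\in\mathcal F}\;E\sup_{0<p<1}F\big(C_n(p)\,\triangle\,C_F(p)\big)\le K n^{-\gamma/2}.$$

3) *Let $F\in\mathcal F$ and $t>0$. With probability at least $1-e^{-2t^2}$, the empirical distribution $G$ of every data set obtained by replacing at most $\varepsilon n$ of the $n$ observations satisfies*
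$$\sup_{0<p<1}F\big(C_G(p)\,\triangle\,C_F(p)\big)\le K\Big(\varepsilon+\frac{1+t}{\sqrt n}\Big)^{\gamma}.$$

No moment, smoothness, symmetry or conditioning assumption is made. For $n\ge n_0$ the sets $C_n(p)\triangle C_F(p)$ belong to $\mathcal A$ almost surely. Part 2) therefore also bounds the expected fraction of *observations* that the sample rule and the population rule treat differently.

For a function $f$, let $\bar f_F(p)$ be its $F$-average over $C_F(p)$, and let $\bar f_n(p)$ be its $F_n$-average over $C_n(p)$.

**Corollary 1.** *Let $F\in\mathcal F$, $n\ge n_0$ and $f\in L^2(F)$. Then*
$$E\sup_p\,p\,|\bar f_n(p)-\bar f_F(p)|\le Kn^{-\gamma/4}\{\operatorname{Var}f(X)\}^{1/2}.$$
*In particular, if $F$ has a finite covariance matrix $V$, then*
$$E\sup_p\,p\,\|V^{-1/2}(\mu_n(p)-\mu_F(p))\|\le Kn^{-\gamma/4}.$$
*If $F$ is supported in a ball of radius $R$, then*
$$E\sup_p\,p\,\|\Sigma_n(p)-\Sigma_F(p)\|\le KR^2n^{-\gamma/4}.$$

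**Remark.** We have not optimized $\gamma$, and we do not know whether some affine invariant depth attains the uniform rate $n^{-1/2}$. The construction is explicit, but we make no claim about its computing time or its asymptotic efficiency.

## 4. Failure of Three Classical Depths

We now consider the halfspace depth, the Mahalanobis depth based on the mean and covariance, and the projection depth based on the median and the median absolute deviation (MAD). Their failure lies in the population functionals, so a better estimator cannot repair it.

**Theorem 3.** *For each of these three depths there is $c=c(d)>0$ with the following property. For every $n$ there are $p\in[c,1-c]$ and distributions $F^1,F^2$, with densities supported in $\{\|x\|\le4\}$, such that all estimators $\tilde C$ and $\tilde\mu$ based on $n$ observations satisfy*
$$\max_{i=1,2}E_{F^i}\,F^i\big(\tilde C\,\triangle\,C_{F^i}(p)\big)\ge c,\qquad \max_{i=1,2}E_{F^i}\|\tilde\mu-\mu_{F^i}(p)\|\ge c .$$

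## 5. Finite-Sample Breakdown Points

The replacement breakdown point (RBP) of an estimator [19] is the smallest fraction of the sample whose replacement can make it unbounded. A scatter estimator also breaks down if its smallest eigenvalue can be brought arbitrarily close to zero.

**Theorem 4.** *Let $X^n$ consist of $n\ge n_0$ points in general position, and let $\lceil np\rceil>d$. For the contrast depth,*

1) $\mathrm{RBP}(\mu_n(p),X^n)\ge\min\{n-\lceil np\rceil+1,\ \lfloor\beta n\rfloor+1\}/n$,

2) $\mathrm{RBP}(\Sigma_n(p),X^n)\ge\min\{n-\lceil np\rceil+1,\ \lceil np\rceil-d,\ \lfloor\beta n\rfloor+1\}/n$.

Apart from the cap at $\beta$, which may be chosen as close to $1/2$ as desired, these are the values given for the projection depth in [2]. Uniform consistency is therefore compatible with a nearly maximal breakdown point.

## Appendix: Proofs of Main Results

We use the following standard bound ([20], Sections 2.6 and 2.14.1). If $\mathcal C$ is a VC class and $P_N$ is the empirical measure of $N$ draws from $P$, then
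$$E\sup_{A\in\mathcal C}\Big|\int_A f\,d(P_N-P)\Big|\le K_{\mathcal C}\,N^{-1/2}\|f\|_{L^2(P)}, \tag{4}$$
where $K_{\mathcal C}$ depends only on the VC dimension. In particular, if $N\ge(3K_{\mathcal C}/\alpha)^2$, then with probability at least $1/2$ the sample meets every set of $\mathcal C$ that has probability at least $\alpha$. Our classes are semialgebraic families, so measurability causes no difficulty.

For contrasts generated from $G$, define
$$T_{G,g}(h)=E\big[\operatorname{sgn}\langle Y(g),h\rangle\,\hat Y(g)\big],\qquad Q_{G,g}(h)=2(h-I)+T_{G,g}(h).$$
The directional derivatives of (3) at its minimizer are nonnegative. Hence, with $g=g_G$,
$$\|Q_{G,g}(h_G)\|\le P_G\{Y\neq0,\ \langle Y,h_G\rangle=0\}. \tag{5}$$
For any fixed $G$ and $g$, monotonicity of the sign gives $\langle T(h_1)-T(h_2),h_1-h_2\rangle\ge0$. Therefore
$$4\|h_1-h_2\|^2+\|T(h_1)-T(h_2)\|^2\le\|Q(h_1)-Q(h_2)\|^2. \tag{6}$$

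**Lemma 1.** *We have $E2^s\le3$, and so $Es\le2$. The law of $Y$ is symmetric about $0$, and almost surely $Y=0$ if and only if $\tau=0$. If the contrasts are generated from $F\in\mathcal F$ and $h$ is positive definite, then $P\{Y\ne0,\langle Y,h\rangle=0\}=0$ for every frame.*

**Proof.** Let $\varphi_j$ be the expectation of $2^s$ restricted to trees of height at most $j$. Then $\varphi_0\le2$, and $\varphi_j\le3$ implies $\varphi_{j+1}\le2+b3^m=3$. Exchanging the two observations at one leaf changes the sign of $Y$. The statement on zeros follows from (1), since a nonzero polynomial in normal variables is almost surely nonzero.

For the last statement, use induction on the tree. At a leaf, $\langle Y,h\rangle$ is the difference of the values of a nonconstant quadratic function at two independent observations, so it is almost surely nonzero. At another node, $Y\ne0$ forces the values $Y_i$ of the children to be linearly independent. By induction, the column $(\langle h,Y_i\rangle)_i$ is then almost surely nonzero. Given the $Y_i$, the other columns of the determinant $\langle h,Y\rangle$ are independent nondegenerate normal vectors. Hence the determinant is almost surely nonzero. □

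For symmetric $H$ with trace zero, let $\dot\Psi_G(g;H)$ be the derivative of $\Psi_G(e^{tH}g)$ at $t=0$. Dominated convergence gives
$$\dot\Psi_G(g;H)=E\frac{\operatorname{tr}(HgMg')}{\operatorname{tr}(gMg')}+\frac1{16d}E\langle H_{(2s)}\hat\tau(g),\hat\tau(g)\rangle, \tag{7}$$
where $H_{(2s)}$ is the sum of the actions of $H$ on the $2s$ tensor factors.

Suppose that $H$ is diagonal, and identify it with a vector. The *type* of a tensor coordinate $(i_1,\dots,i_{2s})$ is the vector $\nu\in\mathbb Z^{d+1}$ that counts how often each index occurs. For $\tau\neq0$, let $\pi_g(\nu)$ be the sum of the squared coordinates of $\hat\tau(g)$ of type $\nu$. For the first term of (2), let instead $\pi_g(e_i)=(gMg')_{ii}/\operatorname{tr}(gMg')$. In both cases $\pi_g$ is a probability distribution, the integrand in (7) is $\sum_\nu\pi_g(\nu)\,\nu'H$, and
$$\pi_{e^Hg}(\nu)\ \propto\ \pi_g(\nu)\,e^{2\nu'H}. \tag{8}$$

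Finally, $\Psi_G(Og)=\Psi_G(g)$ for orthogonal $O$. By the singular value decomposition, any two frames can be multiplied on the left by orthogonal matrices so that they become $g$ and $e^Hg$, with $H$ diagonal of trace zero.

**Lemma 2.** *The function $t\mapsto\Psi_G(e^{tH}g)$ is convex. It is strictly convex if $G\in\mathcal G$ and $H\ne0$. If $P\{uI\preceq M\preceq vI\}\ge1-\kappa$ with $0<u\le v$, then*
$$\Psi_G(e^H)\ge\tfrac12\lambda_{\max}(H)-\tfrac12\log\{(d+1)v/u\}.$$

**Proof.** After a rotation $H$ is diagonal. Each term under the expectations in (2) is then, up to additive and positive multiplicative constants, $\log\sum_\nu\pi_g(\nu)e^{2t\nu'H}$. This is convex in $t$. For the first term its second derivative is positive when $M$ is nonsingular and $H\ne0$.

Let $\lambda=\lambda_{\max}(H)$, so that $\lambda_{\min}(H)\ge-d\lambda$. On the stated event, $\frac12\log\{\operatorname{tr}(e^HMe^H)/\operatorname{tr}M\}$ is at least $\lambda-\frac12\log\{(d+1)v/u\}$. It is always at least $-d\lambda$. The second term of (2) is at least $-2d\lambda\,Es/(16d)\ge-\lambda/4$. Since $1-\kappa-d\kappa=3/4$, the bound follows. □

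**Lemma 3.** *Let $F\in\mathcal F$ and $\delta=\|F-G\|_{\mathcal A}\le c$. Then $G\in\mathcal G$. If $\tilde g$ minimizes $\Psi_G$ and $\tilde h$ is the corresponding minimizer of (3), then*
$$|\dot\Psi_F(\tilde g;H)|\le K\delta\|H\|\ \text{ for all symmetric $H$ of trace zero},\qquad \|Q_{F,\tilde g}(\tilde h)\|\le K\delta .$$

**Proof.** Let $\phi(x_1,\dots,x_k)$ satisfy $|\phi|\le B$. Suppose that, as a function of any one argument, all its sets $\{\phi>t\}$ belong to $\mathcal A$. Replacing $F$ by $G$ in one argument at a time gives
$$|E_F\phi-E_G\phi|\le2Bk\delta. \tag{9}$$

Condition on the tree and on the normal elements. As functions of a single observation, the coordinates of $Y(g)$ and $\tau(g)$ are polynomials of degree at most two, however large the tree is. So (9) applies with $k=2s$ to each of the following:

- the second integrand of (7), a ratio of quartics bounded by $2s\|H\|$;
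- $\operatorname{sgn}\langle Y,h\rangle\langle\hat Y,e\rangle$ for a unit $e\in\mathbb S$;
- the indicator of $\{Y\ne0,\langle Y,h\rangle=0\}$.

Each determinant in Step 2 is also quadratic in a single observation, because the observation enters through a rank-one update. There are fewer than $4^\ell/2$ comparisons between these determinants. So (9) applies with $k=\ell$ to the first integrand of (7) and to the indicator of $\{\det M=0\}$.

All these bounds are uniform in $g,h,e$, and $Es^2<\infty$. Under $F$, the matrix $M$ is almost surely nonsingular, so $G\in\mathcal G$ for small $\delta$. The first inequality now follows from $\dot\Psi_G(\tilde g;H)=0$, and the second from (5) and Lemma 1. □

**Proof of Theorem 1.** 1) If $G\in\mathcal G$, the hypothesis of Lemma 2 holds for some $u,v$. Thus $\Psi_G$ has compact sublevel sets, and strict convexity gives uniqueness up to a rotation. Replacing $g$ by $Og$ changes the law of $Y$ to that of $OYO'$, and so changes $h$ to $OhO'$. This leaves $g'hg$ fixed. Under $F\in\mathcal F$, the matrix $M$ is almost surely nonsingular. For $n\ge n_0$ points in general position, it is nonsingular unless an index is drawn twice, which has probability at most $\ell^2/(2n)\le\kappa/2$.

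2) An affine transformation acts on $z$ as $\rho L$, with $\rho>0$ and $L$ a frame. It does not change the subset chosen in Step 2. It changes (2) into $\Psi_G(gL)-\Psi_G(L)$, so the new frame is $g_GL^{-1}$. The contrasts are multiplied by $\rho^{2s}$, and $h_G$ is unchanged. The new quadratic function at the image of $x$ is therefore $\rho^2a_G(x)$.

3) Apply 2) to the affine transformations that preserve $F$.

4) Let $\delta=\|F-G\|_{\mathcal A}$ be small. In this part, the constants in $O(\cdot)$ may depend on $F$. Put $g=g_F$ and $h=h_F$. Rotate $g_G$ so that it equals $\tilde g=e^{tH}g$, with $t\ge0$ and $H$ symmetric of trace zero and norm one.

The second derivative in $r$ of the first term of $\Psi_F(e^{rH}g)$ is positive and continuous. It is therefore bounded below, uniformly in $r\in[0,1]$ and in unit $H$. By convexity and Lemma 3, $t=O(\delta)$.

Let $Uy=e^{tH}ye^{tH}$, a self-adjoint map of $\mathbb S$. By (1), $Y(\tilde g)$ is $U$ applied to the contrast $Y(g)$ formed with $U\xi_j$ in place of $\xi_j$. This substitution changes the law of the normal elements by $O(s\delta)$ in total variation. Hence $T_{F,\tilde g}(U^{-1}h)=T_{F,g}(h)+O(\delta)$. Since $Q_{F,g}(h)=0$ by (5) and Lemma 1, we get $Q_{F,\tilde g}(U^{-1}h)=O(\delta)$. Now (6) and Lemma 3 give $\tilde h-h=O(\delta)$.

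The pair $(\theta,\Lambda)$ is a smooth function of $g'hg$, and $\|F_n-F\|_{\mathcal A}=O_p(n^{-1/2})$ by (4). The claim follows. □

Three more lemmas are needed for Theorem 2. In all of them the contrasts are generated from some $F\in\mathcal F$, and the constants depend neither on $F$ nor on the frames.

**Lemma 4.** *For every frame $g$ and all positive definite $h_1,h_2$,*
$$P\{\operatorname{sgn}\langle Y,h_1\rangle\ne\operatorname{sgn}\langle Y,h_2\rangle\}\le K\|T_{F,g}(h_1)-T_{F,g}(h_2)\|^{1/(2m)^{m-1}}.$$

**Proof.** Let $\Gamma=\{y:\langle y,h_1\rangle>0>\langle y,h_2\rangle\}$, a convex cone that does not contain $0$. Put $\Delta=P(Y\in\Gamma)$ and $v=E[\hat Y1_\Gamma(Y)]$. By Lemma 1, the left side is $2\Delta$, and $T(h_1)-T(h_2)=4v$. Assume that $\Delta>0$.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of the quadratic form $w\mapsto E[\langle w,\hat Y\rangle^21_\Gamma]$. They sum to $\Delta$. Since $0<\langle\hat h_1,\hat Y\rangle\le1$ on $\Gamma$,
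$$\lambda_1\ge\Delta/m,\qquad \lambda_m\le\langle\hat h_1,v\rangle\le\|v\|. \tag{10}$$

Fix $r<m$, and let $W$ be spanned by the first $r$ eigenvectors. For independent standard normal $\xi_1,\dots,\xi_r$, put $\Xi y=(\langle\xi_j,y\rangle)_{j\le r}$. There is $R=R(m)\ge1$ such that, with probability at least $1/2$, the operator norm of $\Xi$ is at most $R$ and the least singular value of $\Xi|_W$ is at least $1/R$. Call such a $\Xi$ good. We claim that
$$\lambda_r>0\ \text{ and }\ \|v\|\le\lambda_r/(2R^4)\qquad\text{imply}\qquad\lambda_{r+1}\ge c\lambda_r^{2m}. \tag{11}$$

Fix a good $\Xi$. For a unit $a\in\mathbb R^r$, the element $w=\sum_j a_j\xi_j$ has norm at most $R$, and its projection on $W$ has norm at least $1/R$. Therefore
$$E[|\langle w,\hat Y\rangle|1_\Gamma]\ge R^{-1}E[\langle w,\hat Y\rangle^21_\Gamma]\ge\lambda_r/R^3,\qquad|\langle w,v\rangle|\le\lambda_r/(2R^3).$$
The negative part of $\langle w,\hat Y\rangle1_\Gamma$ thus has mean at least $\lambda_r/(4R^3)$, and it is bounded by $R$. Hence
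$$P\{Y\in\Gamma,\ a'\Xi Y<0\}\ge\lambda_r/(4R^4)\qquad\text{for every unit }a.$$

By (4), a sample of $N=\lceil K\lambda_r^{-2}\rceil\ge m$ contrasts meets all these sets with probability at least $1/2$. In that case $0$ is in the convex hull of $\{\Xi Y_i:Y_i\in\Gamma\}$. By Carathéodory's theorem and the convexity of $\Gamma$, some $r+1$ of the $N$ contrasts then have a span that meets $\Gamma\cap\ker\Xi$. A union bound gives
$$P\{\operatorname{span}(Y_1,\dots,Y_{r+1})\text{ meets }\Gamma\cap\ker\Xi\mid\Xi\}\ge\tfrac12N^{-(r+1)}\ge c\lambda_r^{2m}.$$

Almost surely, $\ker\Xi$ meets an independent subspace of dimension $k$ in dimension $\max(k-r,0)$. So, almost surely on the last event, $Y_1,\dots,Y_{r+1}$ are linearly independent and the intersection is the line spanned by
$$y=[Y_1,\dots,Y_{r+1};\xi_1,\dots,\xi_r].$$
In particular $y\in\Gamma\cup(-\Gamma)$. Write $\hat y=y_W+y_\perp$ with $y_W\in W$ and $y_\perp\perp W$. Since $\Xi y=0$ and $\Xi$ is good, $\|y_W\|\le R^2\|y_\perp\|$, and so $\|y_\perp\|^2\ge1/(1+R^4)$.

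With probability $b/(m-1)$, the contrast $Y$ is itself formed in exactly this way. Using its symmetry, we obtain
$$m\lambda_{r+1}\ge E[\|\hat Y_\perp\|^21_\Gamma]\ge c\lambda_r^{2m},$$
which proves (11).

Finally, let $r$ be the first index below $m$ with $\|v\|>\lambda_r/(2R^4)$, or $r=m$ if there is none. By (10) and (11), $\|v\|\ge c\lambda_r\ge c\Delta^{(2m)^{m-1}}$. □

For two frames $g$ and $\tilde g$, generate $Y=Y(g)$ and $\tilde Y=Y(\tilde g)$ from the same tree, observations and normal elements. With a further independent standard normal $\xi_0$, put
$$\eta=P\{\operatorname{sgn}\langle\xi_0,Y\rangle\ne\operatorname{sgn}\langle\xi_0,\tilde Y\rangle\}.$$

**Lemma 5.** *Let $0<\delta\le1/2$, let $g$ minimize $\Psi_F$, and let $\tilde g=e^Hg$ with $H$ diagonal of trace zero. Suppose that $|\dot\Psi_F(\tilde g;B)|\le K\delta\|B\|$ for all diagonal $B$ of trace zero. Then $\eta\le K\delta^{1/10}$, however large $H$ is.*

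**Proof.** Put $S=\lceil2\log_2(1/\delta)\rceil$. Consider the set of $B\in\mathbb R^{d+1}$ such that, for all integer vectors $w$ with entries in $[-2S,2S]$,
$$w'B\ge1\ \text{ if }w'H>0,\qquad w'B=0\ \text{ if }w'H=0 .$$
This polyhedron contains a large multiple of $H$. It contains no line, because the vectors $w=\pm e_i$ occur. Let $B$ be a vertex. Cramer's rule gives $\|B\|\le KS^d$. Taking $w=(1,\dots,1)'$ shows that $B$, viewed as a diagonal matrix, has trace zero.

Let $\pi=\pi_g$ and $\tilde\pi=\pi_{\tilde g}$, either for the first term of (2) or for a nonzero tensor with $s\le S$. By (8), the set $\{\tilde\pi>\pi\}$ consists of the types in the support of $\pi$ for which $\nu'H$ exceeds some threshold. By the choice of $B$, there is a number $u$ such that $\nu'B\ge u+1$ on this set and $\nu'B\le u$ on the rest of the support. Hence
$$\sum_\nu(\tilde\pi-\pi)(\nu)\,\nu'B=\sum_\nu(\tilde\pi-\pi)(\nu)(\nu'B-u)\ge\frac12\sum_\nu|\tilde\pi-\pi|(\nu).$$
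In particular, the first term of (7) contributes a nonnegative amount to $\dot\Psi_F(\tilde g;B)-\dot\Psi_F(g;B)$.

For a tensor, the components of $\hat\tau(g)$ and $\hat\tau(\tilde g)$ of any one type are positive multiples of each other. Thus
$$\|\hat\tau(\tilde g)-\hat\tau(g)\|^2=\sum_\nu\big(\tilde\pi(\nu)^{1/2}-\pi(\nu)^{1/2}\big)^2\le\sum_\nu|\tilde\pi-\pi|(\nu).$$
Trees with $s>S$ contribute at most $4\|B\|E[s1_{\{s>S\}}]\le12\|B\|S2^{-S}$ in absolute value to the difference of the derivatives. Since $\dot\Psi_F(g;B)=0$, we conclude that
$$E\|\hat\tau(\tilde g)-\hat\tau(g)\|^2\le KS^d(\delta+S2^{-S})+4P(s>S)\le K\delta^{1/2}. \tag{12}$$

Now condition on the tree and the observations, with $\tau\neq0$. Let $f$ and $\tilde f$ be the multilinear forms (1) for the unit tensors $\hat\tau(g)$ and $\hat\tau(\tilde g)$. Then $E(f-\tilde f)^2=\|\hat\tau(\tilde g)-\hat\tau(g)\|^2$.

Contracting a tensor with one standard normal vector multiplies its squared norm by a convex combination of independent $\chi^2_1$ variables. By Jensen's inequality, the power $-1/4$ of this factor has mean at most $E(\chi_1^2)^{-1/4}<2$. Contracting $s$ times gives $E|f|^{-1/2}\le2^s$.

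If the signs of $f$ and $\tilde f$ differ, then $|f|\le t$ or $|f-\tilde f|>t$. Averaging, and using Lemma 1 and (12),
$$\eta\le3t^{1/2}+K\delta^{1/2}t^{-2}.$$
Take $t=\delta^{1/5}$. □

The next lemma carries a sign pattern from one frame to the other.

**Lemma 6.** *There is $c>0$ such that the following holds. If $0<\varepsilon\le1/4$, $\eta\le c\varepsilon^{(m+1)^2}$ and $\|h-I\|\le1/2$, then some $h^*\in\mathbb S$ satisfies*
$$\|h^*-h\|\le\varepsilon,\qquad P\{\operatorname{sgn}\langle Y,h\rangle\ne\operatorname{sgn}\langle\tilde Y,h^*\rangle\}\le2\varepsilon .$$

**Proof.** Take independent copies $(Y_i,\tilde Y_i)$, $i\le N=\lceil K\varepsilon^{-2}\rceil$, of $(Y,\tilde Y)$, and independent standard normal $\zeta_1,\dots,\zeta_m$. For $k\le m$, corresponding minors of order $k$ of the matrices $(\langle Y_i,\zeta_j\rangle)$ and $(\langle\tilde Y_i,\zeta_j\rangle)$ differ in sign with probability at most $m\eta/b$. For $k=1$ this follows from the definition of $\eta$. For $k\geq 2$, condition in that definition on the root having $k$ children.

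Let $\mathcal I\subset\{1,\dots,N\}$ and $\mathcal J\subset\{1,\dots,m\}$ have sizes $k$ and $k+1$, where $0\le k<m$. Put
$$V=[(\zeta_j)_{j\in\mathcal J};(Y_i)_{i\in\mathcal I}],\qquad\tilde V=[(\zeta_j)_{j\in\mathcal J};(\tilde Y_i)_{i\in\mathcal I}],$$
with $V=\tilde V=\zeta_j$ when $k=0$. The coefficients of the $\zeta_j$ in $V$ are signed minors of order $k$, and $\langle Y,V\rangle$ is a determinant of the same kind of order $k+1$.

Call $(\mathcal I,\mathcal J)$ *bad* if some coefficient has different signs in $V$ and $\tilde V$, or if a fresh pair $(Y,\tilde Y)$ has $\operatorname{sgn}\langle Y,V\rangle\ne\operatorname{sgn}\langle\tilde Y,\tilde V\rangle$ with conditional probability above $\varepsilon$. By Markov's inequality and a union bound, a bad pair exists with probability at most $KN^m\eta/\varepsilon\le K\eta\varepsilon^{-2m-1}$.

Consider the following two independent events.

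i) The cone generated by the $\zeta_j$ contains $h$, and each of its nonzero elements $v$ satisfies $\big\|\,\|h\|\hat v-h\big\|\le\varepsilon$.

ii) Every $v$ with $\langle Y_i,h\rangle\langle Y_i,v\rangle\ge0$ for all $i\le N$ satisfies $P\{\langle Y,h\rangle\langle Y,v\rangle<0\}\le\varepsilon$.

Event i) has probability at least $c\varepsilon^{m^2}$. Indeed, place a regular spherical simplex of radius $c\varepsilon$ around $\hat h$, and require each $\hat\zeta_j$ to lie within a smaller multiple of $\varepsilon$ of the $j$th vertex. Event ii) has probability at least $1/2$ by (4). Under the hypothesis on $\eta$, we can therefore fix an outcome in which both events hold, the $\zeta_j$ are linearly independent, and no pair is bad.

By i), the polytope
$$\Big\{t\in[0,1]^m:\ \sum_jt_j=1,\ \ \langle Y_i,h\rangle\Big\langle Y_i,\sum_jt_j\zeta_j\Big\rangle\ge0\ \text{ for all }i\le N\Big\}$$
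is nonempty. Take a vertex $t$, with support $\mathcal J$ of size $k+1$. On $\mathbb R^{\mathcal J}$, the active homogeneous constraints have rank exactly $k$. Let $\mathcal I$ index $k$ independent ones. By Cramer's rule, $\sum_jt_j\zeta_j$ is a positive multiple of $\sigma V$ for some sign $\sigma$, and all $k+1$ coefficients of $\sigma V$ are positive.

Since $(\mathcal I,\mathcal J)$ is not bad, $\sigma\tilde V$ also has positive coefficients. Put $h^*=\|h\|\sigma\tilde V/\|\tilde V\|$. By i), $\|h^*-h\|\le\varepsilon$ and $\sigma V$ is positive definite. By ii) and Lemma 1, the signs of $\langle Y,h\rangle$ and $\langle Y,\sigma V\rangle$ differ with probability at most $\varepsilon$. The signs of $\langle Y,\sigma V\rangle$ and $\langle\tilde Y,h^*\rangle$ also differ with probability at most $\varepsilon$, again because the pair is not bad. □

**Proof of Theorem 2.** 1) Put $\delta=\|F-G\|_{\mathcal A}$. If $\delta=0$, then $F=G$, since $\mathcal A$ contains the halfspaces. By enlarging $K$, we may assume that $\delta$ is positive and below any given constant.

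By Lemma 3, $G\in\mathcal G$. Rotate the frames $g=g_F$ and $\tilde g=g_G$ so that $\tilde g=e^Hg$ with $H$ diagonal. Let $h$ and $\tilde h$ be the corresponding minimizers of (3). From now on, all contrasts are generated from $F$.

Lemmas 3 and 5 give $\eta\le K\delta^{1/10}$. Apply Lemma 6 with $\varepsilon=K\delta^{1/(10(m+1)^2)}$ to obtain $h^*$. A random normal hyperplane through the origin separates two nonzero vectors with probability equal to their angle divided by $\pi$. Also, $Y$ and $\tilde Y$ vanish together almost surely. Hence $E\|\hat Y(g)-\hat Y(\tilde g)\|\le\pi\eta$, and
$$\|T_{F,\tilde g}(h^*)-T_{F,g}(h)\|\le4\varepsilon+\pi\eta .$$
By (5) and Lemma 1, $Q_{F,g}(h)=0$. It follows that $\|Q_{F,\tilde g}(h^*)\|\le K\varepsilon$. Lemma 3 gives $\|Q_{F,\tilde g}(\tilde h)\|\le K\delta$, so (6) yields
$$\|T_{F,\tilde g}(h^*)-T_{F,\tilde g}(\tilde h)\|\le K\varepsilon .$$
Both $h^*$ and $\tilde h$ are positive definite. Combining Lemma 4 in the frame $\tilde g$ with the conclusion of Lemma 6,
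$$P\{\operatorname{sgn}\langle Y,h\rangle\ne\operatorname{sgn}\langle\tilde Y,\tilde h\rangle\}\le2\varepsilon+K\varepsilon^{1/(2m)^{m-1}}\le K\delta^{2\gamma}.$$

With probability $1-b\geq 1/2$ the tree is a single leaf. In that case the two inner products are $a_F(X_1)-a_F(X_2)$ and $a_G(X_1)-a_G(X_2)$. Thus, for independent $X_1,X_2\sim F$,
$$P\{a_F(X_1)<a_F(X_2),\ a_G(X_1)>a_G(X_2)\}\le K\delta^{2\gamma}. \tag{13}$$

Fix $p$, and put $C=C_F(p)$ and $\tilde C=C_G(p)$. These are sublevel sets of $a_F$ and $a_G$, and their boundaries are $F$-null. So $F(C)=p$. Since $G(\operatorname{int}\tilde C)\le p\le G(\tilde C)$, we also have
$$|F(\tilde C)-p|\le\delta,\qquad 0\le G(\tilde C)-p\le2\delta. \tag{14}$$
Let $u=F(C\setminus\tilde C)$ and $v=F(\tilde C\setminus C)$. Then $|u-v|\le\delta$ by (14), and $uv\le K\delta^{2\gamma}$ by (13). Hence $u+v\le2(uv)^{1/2}+\delta\le K\delta^\gamma$, uniformly in $p$.

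2) By (4), $E\|F_n-F\|_{\mathcal A}\le Kn^{-1/2}$. Apply 1) and Jensen's inequality.

3) By the bounded differences inequality, $\|F_n-F\|_{\mathcal A}\le(K+t)n^{-1/2}$ with probability at least $1-e^{-2t^2}$. Moreover, $\|G-F_n\|_{\mathcal A}\le\varepsilon$. Apply 1). □

**Proof of Corollary 1.** Assume that $\int f\,dF=0$, and put $p_n=F_n(C_n(p))$. Almost surely $F_n\in\mathcal G$, so $C_n(p)$ is an ellipsoid and (14) holds with $G=F_n$. By the Cauchy-Schwarz inequality,
$$p|\bar f_n(p)-\bar f_F(p)|\le\Big|\int_{C_n(p)}f\,d(F_n-F)\Big|+\|f\|_{L^2(F)}F\big(C_n(p)\triangle C_F(p)\big)^{1/2}+(p_n-p)|\bar f_n(p)| .$$
Since $|\bar f_n(p)|\le p_n^{-1/2}\|f\|_{L^2(F_n)}$, the last term is at most $(2\|F_n-F\|_{\mathcal A})^{1/2}\|f\|_{L^2(F_n)}$. Now take the supremum over $p$ and the expectation, and use (4) and Theorem 2.

For the trimmed mean, apply this bound to the coordinates of $V^{-1/2}x$. For the trimmed scatter matrix, center the ball at the origin and apply it to the coordinates of $x$ and $xx'$, noting that both trimmed means have norm at most $R$. □

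**Proof of Theorem 3.** Let $U$ be uniform on the shell $\{1\le\|x\|\le1+\rho\}$, and let $B$ be uniform on the ball with center $3e_1$ and radius $1/2$. Put $F=(1-\varepsilon)U+\varepsilon B$. Denote reflection in the hyperplane $x_1=0$ by a star. Let $A$ be the part of the shell within distance $r$ of $e_1$.

We choose a small $r=r(d)\le0.05$, then a small $\varepsilon\le1/(2n)$, and then a small $\rho$. Thus $U(A)\ge c$. We claim that, for each of the three depths,
$$D_F(x)\ge D_F(x^*)\ \text{ whenever }x_1\ge0,\qquad\inf_AD_F>\sup_{A^*}D_F . \tag{15}$$

*Halfspace depth.* Let $x_1\geq0$, and let a closed halfspace with inner unit normal $v$ contain $x$. If $v_1\le0$, it contains $x^*$. If $v_1>0$, its reflection contains $x^*$ and has no larger probability. This gives the first claim.

For $x\in A$, the halfspace contains the small ball if $v_1\ge0.9$, and it contains $\{y:v'y\ge0.95\}$ otherwise. So $D_F\ge\min(\varepsilon,c)$ on $A$. For $x\in A^*$, the halfspace $\{y:\hat x'y\ge1\}$ contains $x$ and misses the small ball. Its probability tends to zero with $\rho$.

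*Mahalanobis depth.* The mean is $3\varepsilon e_1$. The inverse covariance is $\operatorname{diag}(u_1,u,\dots,u)$, with $u_1,u$ close to $d$ and $|u_1-u|\le K\varepsilon$. Up to a constant, the squared distance is
$$u\|x\|^2+(u_1-u)x_1^2-6\varepsilon u_1x_1 .$$
This gives the first claim. On $A\cup A^*$ the first two terms vary by at most $K(\rho+\varepsilon r)$, while the last term separates $A$ from $A^*$ by at least $c\varepsilon$.

*Projection depth.* This depth is a decreasing function of
$$O(x)=\sup_{\|v\|=1}\frac{v'x-\operatorname{Med}(v'X)}{\operatorname{MAD}(v'X)} .$$
Let $x_1\ge0$. If $v_1\le0$, then $v'x\le v'x^*$. If $v_1>0$, then $\operatorname{Med}(v'X)\ge0$ and $(v^*)'X$ has the law of $-v'X$, so the ratio at $(x,v)$ is at most the ratio at $(x^*,v^*)$. This gives the first claim.

As $\varepsilon,\rho\to0$, the medians tend to zero and the MADs to a positive constant, uniformly in $v$. So for $x\in A$ the supremum may be restricted to $v_1\ge0.9$, and for $x\in A^*$ to $v_1\le-0.9$. In these directions the small ball projects well beyond the shell. Hence the median is $t$ or $-t$, respectively, and the MAD is $\sigma$, where $t$ and $\sigma$ do not depend on $v$. For fixed $\varepsilon$, the number $t$ stays bounded away from zero as $\rho\to0$. Thus $O(x)=(\|x\|-t)/\sigma$ on $A$ and $O(x)=(\|x\|+t)/\sigma$ on $A^*$. This completes the proof of (15).

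Let $C=\{D_F\ge\inf_AD_F\}$ and $p=F(C)$. The set $C$ contains $A$ and misses $A^*$. So $p\in[c,1-c]$ and $U(C\triangle C^*)\ge c$. Also, $C=C_F(p)$ up to an $F$-null set. Pairing $x$ with $x^*$ and using (15),
$$\int_Cx_1\,dF\ge(1-\varepsilon)\int_Ax_1\,dU\ge c .$$

Take $F^1=F$, and let $F^2$ be its reflection. Their central regions differ by at least $c$ in $U$-measure, and their trimmed means differ by at least $c$. Both distributions dominate $U/2$, and the laws of both samples dominate $(1-\varepsilon)^nU^{\otimes n}\ge U^{\otimes n}/2$. The triangle inequality gives the two lower bounds. □

**Proof of Theorem 4.** Let $G$ be the empirical distribution after $j\le\beta n$ points have been replaced. With probability above $1-\kappa$, the $\ell$ draws of Step 2 have distinct indices and at most $\ell/2-d-1$ of them are replaced points.

On this event every half of the subsample contains $d+1$ original points, so $M\succeq uI$ for some $u>0$. Some half consists of original points only, so $\det M$ is bounded, and hence $M\preceq vI$. The numbers $u$ and $v$ depend only on the original sample. Thus $G\in\mathcal G$.

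Since $\Psi_G(I)=0$, Lemma 2 bounds $g_G$ and its inverse uniformly over all replacements. As $\|h_G-I\|\le1/2$, the ratio $a_G(x)/(1+\|x\|^2)$ lies between two positive numbers that do not depend on $x$ or on the replacement.

If also $j\le n-\lceil np\rceil$, at least $\lceil np\rceil$ original points remain. On $C_G(p)$, the function $a_G$ is then at most its maximum over the original sample. So $C_G(p)$ stays in a fixed ball, and the trimmed mean and trimmed scatter matrix are bounded. This proves 1).

If moreover $j\le\lceil np\rceil-d-1$, then $C_G(p)$ contains $d+1$ original points. The trimmed scatter matrix dominates $(d+1)/n$ times their covariance matrix, which is nonsingular by general position. There are finitely many such sets of points, so the smallest eigenvalue stays bounded away from zero. This proves 2). □
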